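# A Short Proof That Bayesian Estimators Fail the Strict Condorcet Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia proved that no Bayesian estimator (BE), regarded as a voting rule over three or more alternatives, satisfies the strict Condorcet criterion. We give a short proof that needs only one explicit sequence of profiles, Bayes' rule, and the binomial theorem. The same argument covers infinite parameter spaces and arbitrary priors, and shows that no Copeland rule is a BE.

## 1 Introduction

A group that treats its members' rankings as noisy evidence can make a decision by minimizing posterior expected loss. Azari Soufiani et al. [1] proposed this as a way to design voting rules. The designer is free to choose both the statistical model and the loss function, so one might hope to meet any reasonable fairness requirement.

Xia [8, Theorem 4] showed that this fails for the *strict Condorcet criterion*: whenever some alternatives lose no pairwise majority contest, exactly those alternatives should win. The proof in [8] is a detailed analysis of partitions of a finite parameter space, which suggests two questions.

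**Q1.** Can the impossibility be seen directly from a concrete election?

**Q2.** Does it depend on the parameter space being finite?

**Our Contributions.** We answer Q1 with a six-voter profile in which the criterion makes $a$ the only winner. If two of the votes are repeated any positive number of additional times, the criterion makes $a$ and $b$ co-winners. A one-line calculation shows that a BE with all these later ties must also be indifferent between $a$ and $b$ in the original profile. This is the entire proof (Theorem 1). It works for any parameter space, so the answer to Q2 is no. Table 1 compares the two proofs.

| | Xia [8] | This paper |
|---|---|---|
| Auxiliary lemmas | Four | None |
| Method | Posterior level sets, their common refinements, and dominant terms | Expanding $(1-x)^N$ |
| Profiles | Several existence arguments, including McGarvey's theorem [7] | One explicit sequence on four rankings |
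| Parameter space | Finite | Arbitrary |
| Prior | Uniform | Arbitrary |

Table 1: Two proofs of the impossibility theorem.

**Related Work and Discussions.** The only earlier proof we know is Xia's. It first shows that, under the criterion, every pairwise tie in every profile would force equal expected losses. We do not need that statement, but we keep two ideas from its proof. One is to pad a profile with votes in which $a$ and $b$ tie and beat everything else. The other is that replicating votes raises their likelihood to a power. Earlier, Conitzer and Sandholm [2] used the multiplicativity of likelihoods to show that certain voting rules are not maximum likelihood estimators.

Expanding $(1-x)^N$ under an integral is a classical device from the Hausdorff moment problem [5, 6]. See Diaconis and Freedman [3] for the connection of that problem with mixtures of i.i.d. sequences. We borrow the device but use no theorem from this literature. What we add is the observation that, for suitably chosen profiles, it replaces the whole partition analysis.

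## 2 Preliminaries

Let $\mathcal A$ be a set of $m$ alternatives. A *vote* is a linear order on $\mathcal A$, and a *profile* is a non-empty finite multiset of votes. We write $P+kQ$ for the profile consisting of $P$ and $k$ copies of $Q$. A *voting rule* $r$ assigns a non-empty set $r(P)\subseteq\mathcal A$ to each profile $P$.

The *margin* $w_P(a,b)$ is the number of votes in $P$ that rank $a$ above $b$, minus the number that rank $b$ above $a$. We call $a$ a *weak Condorcet winner* if $w_P(a,b)\ge0$ for all $b\ne a$.

**Definition 1 ([4]).** A rule $r$ satisfies the *strict Condorcet criterion* if $r(P)$ equals the set of weak Condorcet winners of $P$ whenever that set is non-empty.

A *framework* [1] consists of a parameter space $\Theta$ with a prior, a distribution $\pi_\theta$ over votes for each $\theta\in\Theta$, and a loss function $L:\Theta\times\mathcal A\to\mathbb R$. Votes are i.i.d. given $\theta$, so the likelihood of a profile is $\pi_\theta(P)=\prod_{V\in P}\pi_\theta(V)$. We write $\mathrm{EL}(a|P)$ for the posterior expectation of $L(\theta,a)$ given $P$.

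**Definition 2.** The *Bayesian estimator* of a framework is the voting rule $P\mapsto\arg\min_{a\in\mathcal A}\mathrm{EL}(a|P)$.

In [8], $\Theta$ is finite and the prior is uniform. We allow any probability space and assume only that Definition 2 makes sense: the functions of $\theta$ above are measurable, every profile has positive marginal probability, and the losses are integrable under every posterior. Individual probabilities $\pi_\theta(V)$ may be zero.

## 3 The Impossibility Theorem

**Theorem 1.** *If $m\ge3$, then no Bayesian estimator satisfies the strict Condorcet criterion.*

**Proof:** Suppose that a BE $r$ satisfies the criterion. Fix distinct alternatives $a,b,c$. We name a vote by its top three alternatives, with all others following in a fixed order. Let

$$Q=\{abc,\ bac\},\qquad P=Q+2\{acb,\ cba\},\qquad P_k=P+kQ\quad(k\ge0).$$

In $P_k$, each of $a,b,c$ beats every alternative outside $\{a,b,c\}$, and

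$$w_{P_k}(a,b)=0,\qquad w_{P_k}(a,c)=2k+2,\qquad w_{P_k}(b,c)=2k-2.$$

The criterion therefore gives

$$r(P)=\{a\},\qquad r(P+kQ)=\{a,b\}\quad\text{for all }k\ge1.\tag{1}$$

Let $\mathbb E$ denote expectation under the posterior given $P$, and put

$$\delta(\theta)=L(\theta,b)-L(\theta,a),\qquad x(\theta)=\pi_\theta(Q).$$

Since $P$ contains $Q$, the likelihood $\pi_\theta(P)$ vanishes wherever $x(\theta)$ does. Hence $0<x\le1$ with posterior probability one. Adding $kQ$ multiplies the likelihood by $x^k$, so by Bayes' rule,

$$\mathrm{EL}(b|P+kQ)-\mathrm{EL}(a|P+kQ)=\frac{\mathbb E[\delta x^k]}{\mathbb E[x^k]}.$$

Thus (1) implies that $\mathbb E[\delta]>0$ and that $\mathbb E[\delta x^k]=0$ for all $k\ge1$. Expanding $(1-x)^N$ by the binomial theorem, we obtain

$$0<\mathbb E[\delta]=\mathbb E\big[\delta\,(1-x)^N\big]\qquad\text{for every }N\ge1.$$

But $0\le1-x<1$, so the right-hand side tends to $0$ as $N\to\infty$. (For finite $\Theta$ it is a finite sum of terms that tend to $0$. In general, apply dominated convergence with the bound $|\delta|$.) This is a contradiction. □

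The hypothesis $m\ge3$ is implicit in [8] and is necessary. For $m=2$, take $\Theta=\mathcal A$ with the uniform prior and the 0-1 loss, and let each vote rank $\theta$ first with probability $2/3$. The BE is then majority rule, which satisfies the criterion.

As noted in [8], Theorem 1 implies that maximin and Copeland$_1$ are not BEs. Here Copeland$_\alpha$ gives an alternative one point for each pairwise win and $\alpha$ points for each pairwise tie, and selects the alternatives with the most points. Our proof uses the criterion only through (1), so it also handles the other values of $\alpha$.

**Corollary 1.** *If $m\ge3$ and $0\le\alpha\le1$, then Copeland$_\alpha$ is not a Bayesian estimator.*

**Proof:** For $\alpha=1$, the weak Condorcet winners are exactly the alternatives with the largest possible score $m-1$, so Theorem 1 applies.

Let $\alpha<1$. In every $P_k$, each of $a,b,c$ earns $m-3$ points against the remaining alternatives, none of which can win. Beyond these points, $a,b,c$ score $1+\alpha,\ 2\alpha,\ \alpha$ when $k=1$, and $1+\alpha,\ 1+\alpha,\ 0$ when $k\ge2$. So (1) holds with $P_1$ in place of $P$. Since $P_1$ also contains $Q$, the argument following (1) gives the same contradiction. □

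## 4 Future Work

The proof uses electorates of unbounded size. How large must a finite parameter space be if its BE is to satisfy the criterion on all profiles with at most $n$ votes, and is this possible for every $n$? The proof also relies on exact ties, and some refinements of maximin are BEs [8, Theorem 11]. It would be interesting to characterize the voting rules that have such a refinement.
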